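\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand\E{\mathbb E}
\newcommand\R{\mathbb R}
\newcommand\T{\mathcal T}
\newcommand\TV{\operatorname{TV}}
\newcommand\Err{\operatorname{Err}}
\newcommand\ip[2]{\langle #1, #2\rangle}

\begin{document}
\title{Oracle rates for additively modeled features \\ in a boosted trees model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interaction constraints let a boosted trees model treat one feature additively while the others interact. We show that the SHAP dependence plot of that feature estimates its true effect at the one-dimensional minimax rate $n^{-2/3}$, up to logarithms. The other features may be confounders. If their trees are stopped early enough, their joint effect may be an arbitrary bounded function. The result concerns greedy least-squares boosting with a small learning rate and assumes that the dependence between the features is regular. It needs no sample splitting, debiasing or refitting. An example shows that a correct monotonicity constraint can make the same plot inconsistent.
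\end{abstract}
\textbf{\textit{keywords:}} shap, gradient boosted trees, interaction constraints, oracle rate

\section{Introduction}
SHAP values were proposed by Lundberg and Lee \cite{lundberg2017} to explain single predictions. With the TreeSHAP algorithm \cite{lundberg2020}, they have become a standard way to display feature effects in gradient boosted trees \cite{friedman2001, chen2016}. In 2022, Mayer \cite{mayer} studied partly additive models, in which every tree splits either on a given feature only or not on it at all. He proved that the SHAP dependence plot of this feature is a shifted partial dependence plot, and he suggested reading it as a ceteris paribus effect, for example of a treatment.

That identity describes the fitted model. An analyst also needs the plot to be close to the \emph{true} effect, and there is reason for doubt. The interactions among the other features may be learned slowly or not at all. Moreover, the first rounds of boosting can credit the additive feature with the effects of its confounders, and no tree is ever removed.

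To our knowledge, existing theory does not settle the question. Minimax rates are known for boosting with linear smoothers \cite{buhlmann2003}. Fang et al.\ \cite{fang2026} obtain the rate $n^{-2/3}$ in fully additive Lipschitz models, for an algorithm that averages trees whose structures are separated from the leaf values. Schuler et al.\ \cite{schuler2022} refit the trees by the lasso. Ki and Guntuboyina \cite{ki2026} analyze exact least squares over the function class behind XGBoost, and leave the boosting algorithm as an open problem. All these results need the whole regression function to be regular. That one component can be estimated faster than the whole is known for estimators built for this purpose, by partialling out \cite{robinson1988}, separate roughness penalties \cite{geer2015}, or orthogonal losses with sample splitting \cite{foster2023}.

We prove that partly additive boosting has this oracle property. If the true effect has bounded variation, the squared error of the SHAP dependence plot is at most as follows, up to logarithms.
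\begin{center}
\begin{tabular}{lll}
\hline
Effect of the other features & Stopping rule & Error \\
\hline
any bounded function & one gain threshold per group & $n^{-2/3}$ \\
mildly regular & one common gain threshold & $n^{-2/3}$ \\
any bounded function & one common gain threshold & $n^{-1/2}$ \\
\hline
\end{tabular}
\end{center}
The rate $n^{-2/3}$ could not be improved even if the effect of the other features were known \cite{stone1982}. In the first and third rows, no method can estimate that effect uniformly consistently.

Section~\ref{sec:results} gives the setting and proves the result. Section~\ref{sec:illustration} works out an example, with and without a monotonicity constraint.

\section{Results}\label{sec:results}
We observe $n$ independent copies of $(Y,Z,W)$, where $Z$ is the additively modeled feature, $W\in\R^p$ collects the other features, and
$$
Y=a(Z)+g(W)+\varepsilon,\qquad \E(\varepsilon\mid Z,W)=0 .
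$$
Trees and the total variation $\TV$ are invariant under increasing transformations, so we take the continuous feature $Z$ to be uniform on $[0,1]$. Its conditional density given $W=w$ is $\pi(z\mid w)$. We write $P$ and $P_n$ for population and sample means, $\|\cdot\|$ and $\|\cdot\|_n$ for their $L^2$ norms, and $\ip{\cdot}{\cdot}$ and $\ip{\cdot}{\cdot}_n$ for the inner products.

The \emph{admissible trees} are the stumps in $Z$ and the \emph{$W$-trees}. The latter are any fixed family of trees of depth at most $D$ that do not split on $Z$, for example all of them. Let $\T(B)$ be the set of finite sums $\sum_A c_A1_A$ over leaves $A$ of $W$-trees with $\sum_A|c_A|\le B$. We assume, for some constant $L\ge1$:
\begin{itemize}
\item[(A1)] $|a|\le L$, $\TV(a)\le L$, $|g|\le L$, and $\E\exp(|\varepsilon|/L)\le2$.
\item[(A2)] $1/L\le\pi\le L$, and $\TV(\pi(\cdot\mid w))\le L$ for all $w$.
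\item[(A3)] For all $z$, the function $\pi(z\mid\cdot)$ lies in the $L^2(P)$ closure of $\T(L)$.
\end{itemize}
Condition (A3) says that the $W$-trees can describe how $Z$ depends on $W$. It holds under independence. If all trees of depth $D$ are allowed and $W$ is bounded, it also holds when $\pi(z\mid\cdot)$ is a sum of functions of at most $D$ features with uniformly bounded mixed derivatives. For the common threshold we also use the following condition, with $\beta\in[0,1]$. For $\beta=0$ it follows from (A1).
\begin{itemize}
\item[(A4)] For every $B\ge1$ there is $v_B\in\T(B)$ with $\|g-v_B\|\le LB^{-\beta/2}$.
\end{itemize}

Boosting starts from $f_0=0$. In round $t$, let $r_t$ be the vector of residuals $Y-f_t$, centered to have sample mean zero. We use the leaf values and gain of XGBoost \cite{chen2016} with leaf penalty $\kappa n$, where $\kappa>0$ is any fixed number:
$$
w_A=\frac{\ip{r_t}{1_A}_n}{P_n(A)+\kappa},\qquad
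\text{gain}=\sum_{\text{leaves }A}\frac{\ip{r_t}{1_A}_n^2}{P_n(A)+\kappa}.
$$
We select an admissible tree of largest gain and set $f_{t+1}=f_t+\nu\sum_Aw_A1_A$. Let $T_1$ be the first round in which the largest gain is at most $\lambda_W^2$. From then on, only stumps in $Z$ compete. Boosting stops in the first round $T\ge T_1$ in which their largest gain is at most $\lambda_Z^2$. If $\lambda_W=\lambda_Z$, then $T=T_1$, and this is ordinary boosting with a minimal gain.

The model has the form $f_t=a_t(z)+g_t(w)$. By \cite[Proposition~1]{mayer}, the TreeSHAP value $\phi_Z$ of $Z$ in $f_T$, path-dependent or interventional, equals the partial dependence function plus a constant. Hence $\phi_Z=a_T+\text{const}$. We measure the error of the plot up to a vertical shift:
$$
\Err=\min_{u\in\R}\int_0^1\big(\phi_Z(z)-a(z)-u\big)^2dz .
$$

In the rest of this section we assume (A1)--(A3), a learning rate $0<\nu\le n^{-3/2}$, and one of two tunings, in which $c$ is a large constant.
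\begin{itemize}
\item[(T1)] $\theta=n^{-1/3}$, $\lambda_W=\theta$, and $\lambda_Z=\theta^2(\log n)^c$.
\item[(T2)] (A4) holds, $\theta^2=n^{-(1+\beta)/(2+\beta)}$, and $\lambda_W=\lambda_Z=\theta^2(\log n)^c$.
\end{itemize}
In both cases $n^{-1/3}\le\theta\le n^{-1/4}$. Constants $C$ depend only on $p,D,\kappa,L$, and $\ell$ stands for a factor $(\log n)^C$. Both may change from line to line, but \emph{neither depends on $c$}. We always take $n$ large.

Let $\rho_t^2$ be the gain of the tree selected in round $t<T$, and put $s_t=\nu\rho_t$. Then $f_{t+1}=f_t+s_th_t$ for a tree $h_t$ with $\|h_t\|_n\le1$, $|h_t|\le\kappa^{-1/2}$ and $\ip{r_t}{h_t}_n=\rho_t$. For $y\in\R^n$, let $J(y)^2$ be the largest gain of an admissible tree when $y$ replaces $r_t$. Then $J$ is a seminorm, $|\ip{y}{h_t}_n|\le J(y)\le\|y\|_n$, and $\rho_t=J(r_t)$ for $t<T_1$. Up to constant factors, $J(y)$ equals the maximum of $|\ip{y}{1_A}_n|$ over admissible leaves $A$.

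Expanding a square gives, for every centered $y$,
\begin{equation}\label{eq:sub}
\|r_{t+1}-y\|_n^2\le\|r_t-y\|_n^2-2s_t\big(\rho_t-J(y)\big)+s_t^2 .
\end{equation}
This is the view of boosting as a subgradient method \cite{freund2017}. With $y=0$ and $R=\|r_0\|_n$, it shows that $T$ is finite and that
\begin{equation}\label{eq:energy}
\rho_t\le\|r_t\|_n\le R,\qquad \sum_{t<T}s_t\rho_t\le R^2 .
\end{equation}

We sort the observations by $Z$ and write $S_j(y)=\frac1n\sum_{i\le j}y_i$. Summation by parts gives, for centered $y$ and any function $\psi$ of $Z$,
\begin{equation}\label{eq:parts}
|\ip{y}{\psi}_n|\le\TV(\psi)\max_j|S_j(y)| .
\end{equation}

A \emph{box} is a product of intervals in $\R^{p+1}$. Let $\|h\|_V$ be the infimum of all $B$ such that $h$ is a uniform limit of finite combinations of box indicators with absolute coefficient sum at most $B$. This norm is submultiplicative. For a function $\psi$ of $Z$, it is equivalent to $\sup|\psi|+\TV(\psi)$. Put
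$$
N(h)=\|h\|+\theta\|h\|_V,\qquad N_W(v)=\|v\|+\frac{\|v\|_V}{n\theta^2}.
$$

All the probability theory we need is in the first lemma, which is proved in the Appendix.

\begin{lemma}\label{lem:emp}
With probability at least $1-1/n$, we have $\max_i|\varepsilon_i|\le\ell$, and the following hold for all functions $h(Z,W)$, $v(W)$, $\psi(Z)$ of finite $V$-norm:
\begin{itemize}
\item[(i)] $\|h\|\le2\|h\|_n+\ell\|h\|_V/\sqrt n$.
\item[(ii)] $|(P_n-P)(Uh)|\le\ell\big(\sqrt{\|h\|_V\|h\|/n}+\|h\|_V/n\big)$ for $U\in\{1,g,\varepsilon\}$.
\item[(iii)] $|(P_n-P)(v\psi)|\le\ell\theta N_W(v)N(\psi)$.
\item[(iv)] Under (T2), $\|g-v_B\|_n\le\ell B^{-\beta/2}$ for all $B=1,2,4,\dots$ up to $n\theta^2$.
\end{itemize}
\end{lemma}

We work on this event from now on. Thus $R\le\ell$. Since $\theta^3\ge1/n$, parts (i) and (ii) give
\begin{equation}\label{eq:emp}
|(P_n-P)(Uh)|\le\ell\theta N(h),\qquad N(h)\le\ell\big(\|h\|_n+\theta\|h\|_V\big).
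\end{equation}
Such bounds let us split a noise vector into two parts that are small in different senses.

\begin{lemma}\label{lem:split}
Let $y\in\R^n$, and let $\mathcal C$ be a family of subsets of the sample. Suppose that $|\ip{y}{h}_n|\le\alpha\|h\|_n+\eta\sum_A|c_A|$ for all $h=\sum_{A\in\mathcal C}c_A1_A$. Then $y=\zeta+q$ with $\|\zeta\|_n\le\alpha$ and $|\ip{q}{1_A}_n|\le\eta$ for all $A\in\mathcal C$.
\end{lemma}
\begin{proof}
As a function of $(c_A)$, the assumed bound is the support function of the sum of the compact convex sets $\{(\ip{\zeta}{1_A}_n)_A:\|\zeta\|_n\le\alpha\}$ and $[-\eta,\eta]^{\mathcal C}$. So $(\ip{y}{1_A}_n)_A$ lies in this sum.
\end{proof}

Next we bound the total step size. The recursion in the proof adapts that of DeVore and Temlyakov \cite{devore1996}.

\begin{lemma}\label{lem:steps}
$\sum_{t<T_1}s_t\le\ell n\theta^2$.
\end{lemma}
\begin{proof}
Under (T1), the sum is at most $R^2/\lambda_W\le\ell n\theta^2$ by \eqref{eq:energy}.

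Assume (T2) and put $B_*=n\theta^2$, so that $\theta^2=B_*^{-1-\beta}$. By \eqref{eq:emp} and Lemma~\ref{lem:split}, applied to all admissible leaves, $\varepsilon=\zeta+q+\text{const}$ with $\|\zeta\|_n\le\ell\theta$, with $q$ centered, and with $J(q)\le\ell\theta^2\le\lambda_Z/10$. Let $u_t=r_t-q$ and $M_t=\|u_t\|_n^2$. For $t<T$ we have $J(u_t)\le1.1\rho_t$, and \eqref{eq:sub} gives
\begin{equation}\label{eq:descent}
M_{t+1}\le M_t-\tfrac32s_t\rho_t .
\end{equation}

By \eqref{eq:parts}, there is a constant $C_1\ge1$ with $|\ip{u_t}{a+v_B}_n|\le C_1BJ(u_t)$. Put $b_0=10C_1$ and $b_t=b_0+\sum_{i<t}s_i$. While $b_t\le b_0B_*$, choose a power of two $B$ with $B\le b_t/b_0<2B$. The vector $u_t$ is the centered version of $(a+v_B-f_t)+(g-v_B+\zeta)$. Hence, by Lemma~\ref{lem:emp}(iv),
$$
M_t\le1.21\,\rho_tb_t+\ell b_t^{-\beta/2}\sqrt{M_t}.
$$
If the last term is at most $M_t/10$, then $\rho_t\ge\frac23M_t/b_t$. In that case $M_{t+1}\le M_t(1-s_t/b_t)$, so $M_{t+1}b_{t+1}^\beta\le M_tb_t^\beta$. Otherwise $M_tb_t^\beta\le\ell$, and $M_{t+1}b_{t+1}^\beta$ is at most twice as large.

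Since $M_0\le\ell$, it follows that $M_m\le\ell B_*^{-\beta}$ in the first round $m\le T$ with $b_m>b_0B_*$. If there is no such round, we are done. Otherwise \eqref{eq:descent} gives $\sum_{m\le t<T}s_t\le M_m/\lambda_Z\le\ell B_*$.
\end{proof}

The total step size may thus be a power of $n$. Consecutive steps largely cancel, however. Cut the rounds $t<T_1$ into consecutive \emph{blocks} $t_{k-1}\le t<t_k$, $k=1,2,\dots$, closing a block as soon as its total step size $\sigma_k$ reaches $\theta^2$, or at $T_1$. Then $\sigma_k\le2\theta^2$, and by Lemma~\ref{lem:steps} there are at most $\ell n$ blocks. The next lemma is a discrete form of the energy estimate for gradient flows.

\begin{lemma}\label{lem:path}
$\sum_k\|r_{t_k}-r_{t_{k-1}}\|_n\le\ell$.
\end{lemma}
\begin{proof}
For $t<T_1$, let $\Lambda_t=\min_{i\le t}\rho_i$, attained at $i=m$. Take $y=(1-\nu/2)r_m$ in \eqref{eq:sub}. In each round $m\le i<t$, the squared distance to $y$ changes by at most $-2s_i(1-\nu/2)(\rho_i-\rho_m)\le0$. Hence $\|r_t-y\|_n\le\nu R/2$, and
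$$
\rho_t=J(r_t)\le\Lambda_t+\nu R/2 .
$$
Put $\mu_k=\Lambda_{t_k-1}$ and $\delta_k=\Lambda_{t_{k-1}}-\mu_k$. Summing \eqref{eq:sub} over block $k$ with $y=r_{t_{k-1}}$ gives
$$
\|r_{t_k}-r_{t_{k-1}}\|_n^2\le2\sigma_k(\delta_k+\nu R).
$$
The terms with $\nu R$ contribute at most $\ell n\theta\sqrt\nu\le\ell$ to the sum of the norms.

For the other terms, note that $\rho_t$ changes by at most $s_t$ per round. So $\delta_k\le\sigma_k\le\lambda_W\le\mu_k$, and therefore $\delta_k/\mu_k\le2\log(\Lambda_{t_{k-1}}/\mu_k)$. As $\Lambda_t$ is nonincreasing, these logarithms sum to at most $\log(R/\lambda_W)$. By \eqref{eq:energy}, $\sum_k\sigma_k\mu_k\le R^2$. The Cauchy--Schwarz inequality now gives $\sum_k\sqrt{\sigma_k\delta_k}\le\ell$.
\end{proof}

The stumps in $Z$ chase a target that moves whenever a $W$-tree is added. The key lemma shows that their jumps nevertheless have a bounded sum. It uses the optimality conditions of total variation denoising, known as the taut string \cite{mammen1997, davies2001}. Put
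$$
\tau=\frac{\kappa^{3/2}}{\sqrt2\,(1+\kappa)}\,\lambda_Z .
$$

\begin{lemma}\label{lem:stumps}
Suppose that there are vectors $x_k,\zeta_k,q_t\in\R^n$ and a nondecreasing sequence $k(t)$ such that, for all $t<T$,
$$
r_t=\sum_{k=0}^{k(t)}(x_k+\zeta_k)-a_t+q_t+\text{const},
$$
where $\sum_k\|\zeta_k\|_n\le\sqrt{2\tau}$ and $\max_j|S_j(q_t)|\le\tau/8$. Suppose also that every stump in $Z$ added to the model has a jump of absolute size at most $\tau/2$. Then these absolute jumps sum to at most $15\big(1+\sum_k\TV(x_k)\big)$.
\end{lemma}
\begin{proof}
We use the potential
$$
\Phi(y)=\min_{h\in\R^n}\Big\{\TV(h)+\frac{\|y-h\|_n^2}{2\tau}\Big\},
$$
which is nonnegative and unchanged by adding a constant to $y$. We first show that a stump with absolute jump $\omega$ lowers $\Phi(r_t-q_t)$ by at least $\omega/2$.

Let the stump split after observation $j$, and write $S_i=S_i(r_t)$. By symmetry, assume $S_j>0$. The gain exceeds $\lambda_Z^2$, so $S_j\ge\lambda_Z\sqrt{\kappa/2}$. The leaf values
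$$
w_1=\frac{S_j}{j/n+\kappa},\qquad w_2=\frac{-S_j}{1-j/n+\kappa}
$$
therefore satisfy $\kappa w_1\ge\tau$ and $-\kappa w_2\ge\tau$. Put $\bar w=(w_1+w_2)/2$ and $G_i=S_i-\bar w\,i/n$. The gain of the split after $i$ is at least
$$
2(w_1-w_2)S_i-w_1^2\Big(\frac in+\kappa\Big)-w_2^2\Big(1-\frac in+\kappa\Big)=2(w_1-w_2)G_i+\text{const},
$$
with equality for $i=j$. Since $j$ is the best split, $G_i\le G_j$ for $0<i<n$. Direct calculation gives $G_j-G_0\ge\kappa w_1\ge\tau$ and $G_j-G_n\ge-\kappa w_2\ge\tau$.

Let $h$ attain $\Phi(y)$ for $y=r_t-q_t$, and put $E_i=S_i(y-h)$. Adding a constant to the first $i$ coordinates of $h$ cannot lower the objective. Hence $E_0=E_n=0$, $|E_i|\le\tau$, and $E_i=\tau$ whenever $h_{i+1}<h_i$. We claim that
\begin{equation}\label{eq:contact}
E_j\ge3\tau/4 .
\end{equation}
We may assume $E_j<\tau$. Let $i_-<j<i_+$ be the nearest indices $i$ on either side with $E_i=\tau$ or $i\in\{0,n\}$. In both cases $G_{i_\pm}-E_{i_\pm}\le G_j-\tau$. For $i_-<i<i_+$ we have $h_{i+1}\ge h_i$, so the sequence
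$$
S_i(h-\bar w)=G_i-E_i-S_i(q_t)
$$
is convex on $[i_-,i_+]$. Its value at $j$ is at most the larger of its two end values. Thus $G_j-E_j-\tau/8\le G_j-\tau+\tau/8$, which is \eqref{eq:contact}.

Up to a constant, the stump subtracts $\omega$ from the first $j$ coordinates of $y$. Keeping $h$ fixed, we see that $\Phi$ changes by at most $-\omega E_j/\tau+\omega^2/(2\tau)\le-\omega/2$.

It remains to account for the moving target. With $\gamma_k=\|\zeta_k\|_n/\sqrt{2\tau}$, the definition of $\Phi$ gives
$$
\Phi(y+x_k)\le\Phi(y)+\TV(x_k),\qquad \sqrt{\Phi(y+\zeta_k)}\le\sqrt{\Phi(y)}+\gamma_k .
$$
Start from $y=0$, and apply the terms $x_k+\zeta_k$ and the stumps in their order of occurrence. Let $H$ be $1+\Phi(y)$ plus half the sum of the absolute jumps so far. A stump does not increase $H$. The term $x_k+\zeta_k$ raises it to at most $(1+\gamma_k)^2(H+\TV(x_k))$. Since $\sum_k\gamma_k\le1$, we always have $H\le e^2(1+\sum_k\TV(x_k))$. Finally, $2e^2<15$.
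\end{proof}

We can now prove the main result.

\begin{prop}\label{prop:main}
Assume (A1)--(A3) and $0<\nu\le n^{-3/2}$. There are $c,C,n_0$, depending only on $p,D,\kappa,L$, such that for $n\ge n_0$ each of the following holds with probability at least $1-1/n$.
\begin{itemize}
\item[(a)] With the separate thresholds (T1), and no further assumption on $g$,
$$\Err\le n^{-2/3}(\log n)^C.$$
\item[(b)] With the common threshold (T2),
$$\Err\le n^{-(1+\beta)/(2+\beta)}(\log n)^C.$$
The exponent is $2/3$ for $\beta=1$. The exponent $1/2$ is available for every $g$.
\end{itemize}
\end{prop}
\begin{proof}
It suffices to show that $\Err\le\ell\lambda_Z$ for a sufficiently large fixed $c$. Define
$$
(Qv)(z)=\E(v(W)\mid Z=z)=\E\big(v(W)\pi(z\mid W)\big),
$$
with adjoint $Q^*\psi=\E(\psi(Z)\mid W)$. By (A2),
\begin{equation}\label{eq:smooth}
\|Qv\|_V\le C\|v\| .
\end{equation}

\emph{Step 1: the $W$-part moves along a short path.} Let $v^{(k)}$ be $g_{t_k}-g_{t_{k-1}}$ minus its population mean. Let $\Delta_k$ be $f_{t_k}-f_{t_{k-1}}$ minus its sample mean. Both have $V$-norm at most $C\sigma_k$. Since $\pi\ge1/L$, the law of $(Z,W)$ dominates $1/L$ times the product of its marginals. Hence, by Lemma~\ref{lem:emp}(i),
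$$
\|v^{(k)}\|\le\sqrt L\,\|\Delta_k\|\le C\|r_{t_k}-r_{t_{k-1}}\|_n+\ell\sigma_k/\sqrt n .
$$
Lemmas~\ref{lem:steps} and~\ref{lem:path}, together with $n\theta^2\le\sqrt n$, give
\begin{equation}\label{eq:short}
\sum_kN_W(v^{(k)})\le\ell .
\end{equation}

\emph{Step 2: the fitted curve has small variation.} Put
$$
x_0=a+Qg,\quad y_0=\varepsilon+g-Qg,\qquad x_k=-Qv^{(k)},\quad y_k=Qv^{(k)}-v^{(k)}\quad(k\ge1).
$$
By \eqref{eq:smooth} and \eqref{eq:short}, $\sum_k\TV(x_k)\le\ell$. Every $y_k$ has conditional mean zero given $Z$. So, for $k\ge1$ and any $\psi(Z)$,
$$
\ip{y_k}{\psi}_n=(P_n-P)\big(\psi\,Qv^{(k)}\big)-(P_n-P)\big(v^{(k)}\psi\big).
$$
By \eqref{eq:smooth}, $N(\psi\,Qv^{(k)})\le C\|v^{(k)}\|N(\psi)$. Hence \eqref{eq:emp} and Lemma~\ref{lem:emp}(iii) give
$$
|\ip{y_k}{\psi}_n|\le\ell\theta\,m_k\big(\|\psi\|_n+\theta\|\psi\|_V\big),\qquad m_k=N_W(v^{(k)}).
$$
By \eqref{eq:emp}, the same holds for $k=0$ with $m_0=1$. Apply Lemma~\ref{lem:split} to the sets $\{Z\le Z_j\}$. It gives $y_k=\zeta_k+q^{(k)}$ with $\|\zeta_k\|_n\le\ell\theta m_k$ and $\max_j|S_j(q^{(k)})|\le\ell\theta^2m_k$.

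Let $k(t)$ be the number of blocks completed before round $t$. Let $q_t$ be $\sum_{k\le k(t)}q^{(k)}$ minus the $W$-trees added so far in the unfinished block. The latter sum to at most $C\theta^2$ in absolute value. Then $r_t$ has the form required in Lemma~\ref{lem:stumps}, with
$$
\sum_k\|\zeta_k\|_n\le\ell\theta,\qquad\max_j|S_j(q_t)|\le\ell\theta^2 .
$$
Every jump is at most $C\nu R$. So all hypotheses of that lemma hold if $c$ is large enough, and
\begin{equation}\label{eq:tv}
\TV(a_t)\le\ell\qquad\text{for all }t\le T .
\end{equation}

\emph{Step 3: little confounding is left.} Let $d_t$ be $a-a_t$ minus its population mean, and let $v=\sum_kv^{(k)}$. By \eqref{eq:short} and \eqref{eq:tv},
$$
\|d_t\|_V\le\ell,\qquad\|v\|\le\ell,\qquad\|v\|_V\le\ell n\theta^2 .
$$
For $t\ge T_1$, the residual is the function $r_t=\varepsilon+d_t+g-v+c_t$, where the centering constant satisfies $|c_t|\le\ell$ by Lemma~\ref{lem:emp}(ii). The same part of that lemma gives $|(P_n-P)(r_t1_A)|\le\ell\theta$ for every box $A$.

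Write $d=d_{T_1}$ and $e=g-v+c_{T_1}$. In round $T_1$, all gains are at most $\lambda_W^2\le\theta^2$. Hence $|\ip{d+e}{1_A}|\le\ell\theta$ for every admissible leaf $A$. We use this for the $W$-trees together with (A3), and for the stumps together with integration by parts:
\begin{equation}\label{eq:normal}
\sup|QQ^*d+Qe|\le\ell\theta,\qquad|\ip{d+Qe}{\psi}|\le\ell\theta\|\psi\|_V\quad\text{for all }\psi(Z).
\end{equation}
For $\psi$ of mean zero, $\|\psi\|^2-\|Q^*\psi\|^2=\E\operatorname{Var}(\psi(Z)\mid W)\ge\|\psi\|^2/L$. So on such functions, the self-adjoint operator $QQ^*$ has its spectrum in $[0,1-1/L]$. Taking $\psi=QQ^*d$ in \eqref{eq:normal} and using \eqref{eq:smooth}, we obtain
$$
L^{-1}\|Q^*d\|^2\le\ip{d-QQ^*d}{QQ^*d}\le\ell\theta\|Q^*d\| .
$$
Thus $\|Q^*d\|\le\ell\theta$. The first bound in \eqref{eq:normal} now yields $\|Qe\|\le\ell\theta$, although $e$ itself need not be small.

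\emph{Step 4: the error.} The stopping rule, \eqref{eq:parts} and \eqref{eq:tv} give $|\ip{r_T}{d_T}_n|\le\ell\lambda_Z$. Moreover,
$$
|(P_n-P)(r_Td_T)|\le\ell\theta\big(\|d_T\|+\theta\big).
$$
Here we used Lemma~\ref{lem:emp}(iii) for the term $vd_T$, and \eqref{eq:emp} for the terms $(\varepsilon+g+c_T)d_T$ and $d_T^2$. Since $d_T$ has mean zero, $P(r_Td_T)=\|d_T\|^2+\ip{Qe}{d_T}$. Altogether,
$$
\|d_T\|^2\le\ell\lambda_Z+\ell\theta\big(\|d_T\|+\theta\big),
$$
and so $\Err=\|d_T\|^2\le\ell\lambda_Z$.
\end{proof}

\begin{remark}[Interpretation]
The same bounds hold for the partial dependence plot. They do not require good predictions: $g$ may contain interactions of higher order than the trees can represent. They also do not require $a$ to be continuous, or its jumps to be known.
\end{remark}

\begin{remark}[Rough interactions]
Let $W\in[0,1]^p$, allow all trees of depth $D$, and let $g$ be a sum of functions of $D$ features that are H\"older of order $s\le1$, $s<D$. Approximate each by step functions on cubes of side $2^{-j}$. The error is $O(2^{-js})$. Each cube is a signed sum of $2^D$ orthants, which are leaves, so telescoping over $j$ puts the approximation in $\T(O(2^{j(D-s)}))$. Thus (A4) holds with $\beta=\min\{1,2s/(D-s)\}$, and a common threshold gives the oracle rate whenever $s\ge D/3$. For Lipschitz interactions of order three, the plot converges at rate $n^{-2/3}$ up to logarithms, while the minimax rate for the whole regression function is $n^{-2/5}$ \cite{stone1982}.
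\end{remark}

\begin{remark}[Several additive features]
The $W$-trees may obey further interaction constraints. Part (b) therefore applies, within one fitted model, to every feature that is modeled by stumps alone and for which (A1)--(A4) hold.
\end{remark}

\section{Illustration}\label{sec:illustration}
We consider a synthetic distribution on which the behavior of boosting can be worked out by hand.

\subsection{Data}
Let $W$ be uniform on $[0,1]^p$. Divide the range of $W_1$ into $2k$ equal intervals, and let $u(W)$ be $+1$ and $-1$ on them alternately. Let $\varepsilon$ be independent standard normal noise, let $0\le\delta\le1$, and set
$$
\pi(z\mid w)=1+\tfrac12u(w)\operatorname{sign}\big(z-\tfrac12\big),\qquad Y=\delta Z+u(W)+\tilde g(W)+\varepsilon .
$$
For any bounded $\tilde g$, conditions (A1)--(A3) hold with a suitable $L$, if all trees of depth $D$ are allowed. For $\tilde g=0$, (A4) holds with $\beta=1$. The true effect of $Z$ is $\delta z$, but the confounder $u(W)$ adds $\frac12\operatorname{sign}(z-\frac12)$ to the regression of $Y$ on $Z$ alone.

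\subsection{Models}
\subsubsection{Partly additive model}
By Proposition~\ref{prop:main}(a), the SHAP dependence plot converges to the line $\delta z$ at the oracle rate, for every bounded $\tilde g$.

The example also shows that (A3) cannot be dropped, by an argument of Robins and Ritov \cite{robins1997}. Take $\delta=0$, $\tilde g=0$ and $k\gg n^2$, and flip the sign of $u$ at random on each of the $k$ consecutive pairs of intervals. With probability tending to one, no two observations fall into the same pair. On this event, the sample has the same law as if $W$ were independent of $(Z,Y)$ and the true effect were $\frac12\operatorname{sign}(z-\frac12)$. Both descriptions satisfy (A1) and (A2) with a fixed $L$. So under these two conditions alone, no estimator of $a$ is uniformly consistent.

\subsubsection{Partly additive model with a monotonicity constraint}
Since the true effect is increasing, one might impose a monotonicity constraint on $Z$, an option discussed in \cite{mayer}. A stump in $Z$ may then be selected only if its leaf values are nondecreasing.

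\begin{prop}
Let $\tilde g=0$. There are $k$, $\delta>0$ and $c_0>0$, depending only on $D$ and $\kappa$, such that constrained boosting has $\Err\ge c_0$ with probability tending to one. This holds for all learning rates $\nu\in(0,1]$ and all positive thresholds tending to zero.
\end{prop}
\begin{proof}
We have $\operatorname{Cov}(Y,1_{\{Z>1/2\}})\ge1/4$, whereas $|\operatorname{Cov}(Y,1_A)|\le1/k$ for every leaf $A$ of a $W$-tree. Put $\gamma=1/(10\sqrt{1+2\kappa})$, and choose $k$ with $\sqrt{2^D/\kappa}<\gamma k$. By the uniform law of large numbers, the following hold in round $0$ with probability tending to one: $R\le2$, the stump at $1/2$ is increasing with gain at least $(4\gamma)^2$, and all $W$-trees have gain at most $\gamma^2$.

In round $t$, the square root of each gain changes by at most $s_t$. For a stump, this remains true if the root is given the sign of its jump. So as long as $\sum_{i<t}s_i\le\gamma$, the algorithm selects an increasing stump with $\rho_t\ge3\gamma$. Its jump is at least $s_t/\sqrt{1+\kappa}$. Both of its leaves $A$ satisfy
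$$
3\gamma\sqrt{\kappa/2}\le|\ip{r_t}{1_A}_n|\le2\sqrt{P_n(A)} .
$$
With probability tending to one, all these split points therefore lie in $(\mu,1-\mu)$, where $\mu=\gamma^2\kappa/2$.

Later stumps cannot undo these jumps. Hence $a_T$ is nondecreasing with $a_T(1-\mu)-a_T(\mu)\ge\gamma/\sqrt{1+\kappa}$, and its variance is at least $\mu\gamma^2/(2+2\kappa)$. This bound does not depend on $\delta$, while the variance of $a$ is $\delta^2/12$. A small $\delta$ gives the claim.
\end{proof}

The first rounds thus attribute the effect of the confounder to $Z$. Unconstrained boosting corrects such mistakes with stumps of the opposite sign, and the constraint forbids exactly those stumps.

\section{Discussion}
The ceteris paribus reading of a SHAP dependence plot carries over from a partly additive boosted trees model to the population, at the best possible rate up to logarithms. The remaining trees need to capture how the additive feature depends on the other features. They do not need to capture how the response depends on them.

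The algorithm we analyzed is idealized. It uses squared error, a vanishing learning rate, stumps for the additive feature, and a leaf penalty proportional to $n$. It also maximizes the gain exactly, whereas software grows deeper trees split by split. We have not proved the result for a fixed learning rate or for such heuristics, and we have not optimized the logarithms. We also leave open whether a common threshold attains $n^{-2/3}$ for every bounded $g$.

\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:emp}}
Besides Bernstein's inequality, we use two published results.
\begin{itemize}
\item \emph{Talagrand's inequality} \cite{bousquet2002}. Let $\Gamma=\sup_f|(P_n-P)f|$ over a countable class with $|f|\le1$ and $Pf^2\le\sigma^2$. With probability at least $1-e^{-x}$,
$$\Gamma\le2\E\Gamma+C\big(\sigma\sqrt{x/n}+x/n\big).$$
\item \emph{The matrix Bernstein inequality} \cite{tropp2012}. Let $\chi$ be a random vector in $\R^K$ with $|\chi|^2\le M$ and $P\chi\chi^\top\preceq I$. Then $(P_n-P)\chi\chi^\top$ has operator norm at most $1/2$, except with probability $2K\exp(-n/(CM))$.
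\end{itemize}
Each step below fails with probability $O(n^{-2})$.

\emph{Reductions.} By (A1), $\max_i|\varepsilon_i|\le C\log n$. Truncating $\varepsilon$ at this level changes $P(\varepsilon h)$ by at most $\|h\|_V/n$, so we may assume $|U|\le\ell$. By continuity, it suffices to treat finite combinations of boxes, with the absolute coefficient sum in place of the $V$-norm.

Using quantiles, partition each coordinate axis into at most $2n^2$ cells, each a single point or an interval of probability at most $n^{-2}$. By a union bound, no cell of the second kind contains five observations. Replace each side of a box by the union of the cells it contains, and call the result a \emph{grid box}. This changes the box on a set of $P$-measure at most $C/n^2$ and $P_n$-measure at most $C/n$.

Consequently, $h$ changes by at most $C\|h\|_V/n$ in $L^2(P)$ and in $L^1(P_n)$, and by at most $C\|h\|_V/\sqrt n$ in $L^2(P_n)$. The left side of (iii) changes by at most $C\|v\|_V\|\psi\|_V/n\le C\theta N_W(v)N(\psi)$. All these errors are allowed in (i)--(iii), so we may assume that all boxes are grid boxes. There are at most $n^C$ of them.

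\emph{A linear representation.} Group the cells of each axis dyadically, and let $\chi$ be the vector of indicators of all products of dyadic groups. Each point lies in at most $\ell$ such products, and each grid box $A$ is a disjoint union of at most $\ell$ of them. Thus $|\chi|^2\le\ell$ and $1_A=b_A^\top\chi$ with $|b_A|^2\le\ell$. For $h=\sum_Ac_A1_A$ we get $h=b^\top\chi$ with $b=\sum_Ac_Ab_A$. The matrix $\Sigma=P\chi\chi^\top$ has trace at most $\ell$, and $\|h\|^2=b^\top\Sigma b$. For functions of $W$ alone, we use only the coordinates of $W$ in this construction.

\emph{Part (i).} Apply the matrix inequality to $(\Sigma+\alpha I)^{-1/2}\chi$, where $\alpha=\ell/n$ with a large enough $\ell$. It gives $\|h\|^2-\|h\|_n^2\le\frac12(\|h\|^2+\alpha|b|^2)$, and $|b|\le\ell\|h\|_V$.

\emph{A bound for one multiplier.} Consider either functions of $(Z,W)$ or functions of $W$. Let $\xi$ satisfy $|\xi|\le1$ and $P(\xi^2f^2)\le m\|f\|^2$ for all functions $f$ of that kind. For $1/n\le\delta\le2$, let $\Gamma$ be the supremum of $|(P_n-P)(\xi h)|$ over $\|h\|_V\le1$ and $\|h\|\le\delta$.

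Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalues at least $\delta$. Its rank is at most $\ell/\delta$. The function $(\Pi b)^\top\chi$ has norm at most $\delta$ and lies in a fixed space of that dimension. Expanding it in an orthonormal basis shows that it contributes at most $\delta\sqrt{m\ell/(\delta n)}$ to $\E\Gamma$.

The rest of $h$ is an absolutely convex combination of the $n^C$ functions $((I-\Pi)b_A)^\top\chi$. These are bounded by $\ell$ and have squared norm at most $\ell\delta$. Bernstein's inequality and a union bound therefore give $\E\Gamma\le\ell(\sqrt{m\delta/n}+1/n)$. By Talagrand's inequality, for $x\ge1$,
\begin{equation}\label{eq:tal}
\Gamma\le\ell\big(\sqrt{m\delta/n}+\delta\sqrt{mx/n}+x/n\big)
\end{equation}
with probability at least $1-e^{-x}$.

\emph{Part (ii).} Use \eqref{eq:tal} with $\xi=U/\ell$, $m=1$, $x=C\log n$ and $\delta=2^j/n$, $j=0,1,\dots$, and rescale $h$.

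\emph{Part (iii).} Let $E\subseteq[0,1]$ be a union of $k\ge1$ grid intervals, of total length $|E|$. There are at most $n^{Ck}$ such sets. By (A2), the multiplier $\xi=1_E(Z)$ satisfies the condition above for functions of $W$, with $m=L|E|$. Use \eqref{eq:tal} with $x=Ck\log n$ and a union bound over $k$, $E$ and $\delta=2^j/n$. For all $v$ and $E$, we get
\begin{align*}
|(P_n-P)(v1_E)|&\le\ell\Big(\sqrt{|E|\,\|v\|_V\|v\|/n}+\|v\|\sqrt{k|E|/n}+k\|v\|_V/n\Big)\\
&\le\ell\theta N_W(v)\big(\sqrt{|E|}+\theta k\big).
\end{align*}
For the middle term we used $1/n\le\theta^3$ and $|E|\le\sqrt{|E|}$.

Write the positive part of $\psi$ as $\int_0^M1_{E_u}du$, where $M=\sup|\psi|$ and $E_u=\{\psi>u\}$ consists of $k_u$ intervals. Then $\int_0^Mk_u\,du\le M+\TV(\psi)$. Since $\sqrt{|E_u|}\le\min\{1,\|\psi\|/u\}$, we also have
$$
\int_0^M\sqrt{|E_u|}\,du\le\theta M+\|\psi\|\log(1/\theta).
$$
Integrating over $u$, and treating the negative part in the same way, proves (iii).

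\emph{Part (iv).} We have $|g-v_B|\le L+B$. So Bernstein's inequality gives $\|g-v_B\|_n^2\le2L^2B^{-\beta}+\ell B^2/n$ for all the values of $B$ in question. Finally, $B^2/n\le B^{-\beta}$ for $B\le n\theta^2=n^{1/(2+\beta)}$. \qed
\end{document}
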